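# Convex Regularization Is Minimax Optimal for Every Convex Model, Centrally and over Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression over a mesh network when the unknown parameter lies in an arbitrary convex set $K$. Least squares constrained to $K$ can miss the minimax risk by a power of the dimension. We prove that every such $K$ nevertheless has a *convex* regularizer for which penalized least squares is minimax optimal up to a constant factor. In Gaussian denoising the constant is universal. In regression with a well-conditioned design, a proximal version of the DGD$^2$ algorithm of Maros and Scutari reaches the centralized minimax error at a dimension-free linear rate, even with one sample per agent. The proof rests on a structure theorem: at the resolution of its minimax error, every convex set is a linear subspace plus a finite set, with total complexity proportional to the minimax risk. Convexity of $K$ is essential, since there is a star-shaped set on which every convex regularizer loses a factor of order $d$.

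## 1 Introduction

A network of $m$ agents holds $N=mn$ independent observations

$$y_j=x_j^\top\theta^\star+\xi_j,\qquad \xi_j\sim\mathcal N(0,\sigma^2),\qquad \theta^\star\in K\subseteq\mathbb R^d. \tag{1}$$

Agent $i$ holds the $n$ observations indexed by $S_i$ and communicates only with its neighbors. The set $K$ describes the known structure of $\theta^\star$, and $d$ may be much larger than $N$. The standard estimator is

$$\hat\theta\in\operatorname*{argmin}_\theta\ \frac1m\sum_{i=1}^m\mathcal L_i(\theta)+\lambda\mathcal R(\theta),\qquad \mathcal L_i(\theta)=\frac1{2n}\sum_{j\in S_i}(x_j^\top\theta-y_j)^2, \tag{2}$$

with $\mathcal R$ convex, or its constrained counterpart.

Maros and Scutari [1] showed that, for a decomposable norm $\mathcal R$, their algorithm DGD$^2$ converges linearly to the statistical precision of the constrained estimator. For sparse and low-rank models this precision is close to the minimax risk. For a general model it is not clear which regularizer to use, or whether a good one exists. Two questions follow.

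**(Q1)** Does every convex model $K$ have a convex regularizer that attains its minimax risk?

**(Q2)** Can a mesh network attain that risk at a linear rate independent of $d$ and $K$, when no agent has enough samples on its own?

We answer both affirmatively.

### 1.1 Related works

**Decentralized estimation in high dimension.** Linear convergence up to statistical precision was proved for the centralized projected gradient method in [5]. Mesh-network versions use penalization [3], gradient tracking [2], acceleration [4], or double mixing [1]. All of them start from a prescribed regularizer, either the $\ell_1$ norm or a decomposable norm.

**Estimation over convex sets.** The natural choice of $\mathcal R$ is the indicator of $K$. Chatterjee [6] showed that its worst-case risk can exceed the minimax risk by a factor of order $\sqrt d$. Polynomial gaps also occur in multivariate convex regression [7].

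Neykov [8] characterized the minimax denoising risk of every bounded convex set by its local entropy. His estimator searches a sequence of packings and is not of the form (2). Efficient estimators within logarithmic factors of optimal are known for certain type-2 bodies [9]. Estimators based on a single net attain the rate given by global entropy [10], which can be arbitrarily worse than the minimax rate, already for a long segment.

**Design of regularizers.** The error of a convex regularizer is governed by the distance from a Gaussian vector to its subdifferential [11, 12]. Optimal regularizers for sparse and low-rank recovery are studied in [13]. The limits of convex penalties in [14, 15] concern exact asymptotic risk under a prior, and are compatible with minimax optimality up to constants. We know of no published answer to (Q1) for general $K$.

### 1.2 Major contributions

**(i) A structure theorem.** Suppose a convex set has minimax risk $r^2$ at noise level $\tau$. Then it lies within distance $O(r)$ of $E+\Lambda$, where $E$ is a subspace, $\Lambda$ is finite, and $\dim E+\log|\Lambda|=O(r^2/\tau^2)$. There is no logarithmic loss, and no symmetry or boundedness is assumed. This is the main technical result.

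**(ii) Universality of convex regularization.** From $(E,\Lambda)$ we construct a convex regularizer that is minimax optimal up to a constant. This answers (Q1). The statement fails for star-shaped sets by a factor of order $d$.

**(iii) Decentralized guarantees.** With this regularizer, proximal DGD$^2$ reaches squared error $O(\kappa^2r^2)$, where $\kappa$ bounds the condition number of the design. If $q$ bounds the initial error, it uses

$$O\Big(\kappa\log\frac qr\Big)\ \text{iterations}\quad\text{and}\quad O\Big(\frac{\kappa\log(2m\kappa)}{1-\rho}\log\frac qr\Big)\ \text{communication rounds},$$

where $\rho$ measures network connectivity. These are the counts of [1], now for every convex model and without knowledge of $\mathcal R(\theta^\star)$. This answers (Q2).

The regularizer can have exponentially many pieces. Our guarantees concern samples, iterations and communication, and do not bound the cost of a local proximal step.

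## 2 Setup and Background

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $z$ for a standard Gaussian vector. The projections onto a subspace $E$ and its orthogonal complement are $P_E$ and $P_E^\perp$. The Gaussian width of $S$ is $\omega(S)=\mathbb E\sup_{v\in S}\langle z,v\rangle$.

Let $\mathcal C(S,\delta)$ be the least number of closed balls of radius $\delta$ covering $S$. Let $\mathcal P(S,\delta)$ be the largest size of a $\delta$-separated subset of $S$, meaning one whose pairwise distances exceed $\delta$. Then

$$\mathcal C(S,\delta)\le\mathcal P(S,\delta)\le\mathcal C(S,\delta/2).$$

**Assumption 1.** *The predictors are $x_j=\Sigma^{1/2}\chi_j$, where the $\chi_j$ are i.i.d., centered, isotropic, sub-Gaussian, and independent of the noise. Moreover, $\kappa^{-1}I\preceq\Sigma\preceq I$.*

**Assumption 2.** *The gossip matrix $W=(w_{ij})$ is symmetric, nonnegative and stochastic. Its off-diagonal entries vanish outside the edges of the network, and $\rho=\|W-\mathbf 1\mathbf 1^\top/m\|_{\rm op}<1$.*

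Constants $C,c,C_0,\dots$ are universal, except that those in Theorem 2, Corollary 1 and their proofs may depend on the sub-Gaussian norm of $\chi_j$.

Set $\tau=\sigma/\sqrt N$. Alongside (1), we consider the denoising model

$$y=\theta^\star+\tau z,\qquad\theta^\star\in K. \tag{3}$$

In either model the minimax risk is

$$r^2=\inf_{\hat\theta}\sup_{\theta^\star\in K}\mathbb E\|\hat\theta-\theta^\star\|^2.$$

In (1), the infimum is over all estimators that see all $N$ samples and know the design distribution. We assume $0<r<\infty$.

We use four published results.

- **(F1) Sudakov's inequality** [24]. $\log\mathcal P(S,\delta)\le C\omega(S)^2/\delta^2$.
- **(F2) Gaussian transport** [22]. If $V$ has standard Gaussian measure $p>0$, then $\mathbb E\operatorname{dist}^2(z,V)\le2\log(1/p)$.
- **(F3) Regular ellipsoids** [21, Chapter 7]. Let $T\subset\mathbb R^k$ be compact, convex and symmetric, with nonempty interior. There is a centered ellipsoid $\mathcal E$ such that, for every $t\ge1$, at most $e^{Ck/t}$ translates of $t\mathcal E$ cover $T$, and at most $e^{Ck/t}$ translates of $tT$ cover $\mathcal E$.
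- **(F4) Sub-Gaussian deviations** [23; 24, Chapters 8–9]. Fix a symmetric set $S\subseteq\mathbb B$, a unit vector $\alpha\in\mathbb R^N$, and $u\ge1$. With probability at least $1-Ce^{-u}$, both
$$\sup_{v\in S}\Big|\Big(\sum_j\langle\chi_j,v\rangle^2\Big)^{1/2}-\sqrt N\|v\|\Big|\quad\text{and}\quad\sup_{v\in S}\Big\langle\sum_j\alpha_j\chi_j,v\Big\rangle$$
are at most $C(\omega(S)+\sqrt u)$, where $C$ depends on the sub-Gaussian norm.

## 3 Regularizer and Algorithm Design

**Definition 1.** *An $(\varepsilon,h)$-skeleton of $K$, with $\varepsilon>0$, consists of a subspace $E$ and a finite set $\Lambda\subset E^\perp$ such that*

$$K\subseteq E+\Lambda+\varepsilon\mathbb B,\qquad\dim E+\log|\Lambda|\le h.$$

The regularizer leaves $E$ unpenalized. On $E^\perp$, we want a large subdifferential at every point of $\Lambda$. The subdifferentials of a convex function at distinct points have disjoint interiors, so we divide Gaussian measure equally among them.

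Given real weights $(b_a)_{a\in\Lambda}$, define

$$V_a=\{v\in E^\perp:\ \langle v,a\rangle-b_a\ge\langle v,a'\rangle-b_{a'}\ \text{ for all }a'\in\Lambda\},$$

$$\mathcal R(\theta)=\min\Big\{\sum_ap_ab_a:\ p_a\ge0,\ \sum_ap_a=1,\ \sum_ap_aa=P_E^\perp\theta\Big\}, \tag{4}$$

with $\min\emptyset=+\infty$. The function $\mathcal R$ is proper, closed and convex.

**Lemma 1.** *The weights can be chosen so that each $V_a$ has standard Gaussian measure $1/|\Lambda|$ in $E^\perp$. With this choice,*

$$\mathbb E\operatorname{dist}^2\big(z,\partial\mathcal R(\tilde\theta)\big)\le2h\qquad\text{for every }\tilde\theta\in E+\Lambda. \tag{5}$$

The weights are those of semi-discrete optimal transport [16]. We call (4), with these weights, the *regularizer of the skeleton*.

The algorithm keeps the two mixing steps of DGD$^2$ [1]. It replaces the projection by the map

$$\operatorname{prox}_{\lambda\mathcal R}(v)=\operatorname*{argmin}_\theta\ \tfrac12\|\theta-v\|^2+\lambda\mathcal R(\theta),$$

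and decreases $\lambda$ geometrically, as in homotopy methods [17].

**Algorithm 1: Proximal DGD$^2$**

**Data:** weights $(\lambda_t)$, and $\theta_i^0=\theta^0$ for all $i$, where $\theta^0\in\Lambda$ minimizes $b_a$.

**Iterate** $t=0,1,\dots$

**[S.1]** Agent $i$ computes $\phi_i^t=\sum_jw_{ij}\theta_j^t$ and $s_i^t=\phi_i^t-\nabla\mathcal L_i(\phi_i^t)$.

**[S.2]** Agent $i$ sets $\theta_i^{t+1}=\operatorname{prox}_{\lambda_t\mathcal R}\big(\sum_jw_{ij}s_j^t\big)$.

## 4 Statistical-Computational Guarantees

**Theorem 1.** *Let $K\subseteq\mathbb R^d$ be nonempty, closed and convex, and let $r^2$ be its minimax risk in (1) or in (3).*

*(a) $K$ has a $(128r,\ Cr^2/\tau^2)$-skeleton.*

*(b) The regularizer of this skeleton satisfies*

$$\sup_{\theta^\star\in K}\mathbb E\big\|\operatorname{prox}_{\tau\mathcal R}(\theta^\star+\tau z)-\theta^\star\big\|^2\le Cr^2.$$

The next theorem applies to any set with a skeleton, convex or not.

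**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal R$ be the regularizer of an $(\varepsilon,h)$-skeleton of $K$. Fix $\theta^\star\in K$ and $u\ge1$, and put $H=h+u$. Suppose that*

$$N\ge C\kappa^4H,\qquad\rho\le\frac1{C\kappa^2m^2}. \tag{6}$$

*Take any $q\ge\|\theta^0-\theta^\star\|+\varepsilon$, and set*

$$\Delta_{\rm stat}=C_0\kappa(\varepsilon+\tau\sqrt H),\qquad q_t=\max\Big\{\Big(1-\frac1{2\kappa}\Big)^tq,\ \Delta_{\rm stat}\Big\},\qquad\lambda_t=\frac{q_t}{4\kappa\sqrt H}.$$

*With probability at least $1-Ce^{-u}$, the following hold.*

*(a) The iterates of Algorithm 1 satisfy $\|\theta_i^t-\theta^\star\|\le q_t+\varepsilon$ for all $i$ and $t$.*

*(b) Every minimizer of (2) with $\lambda=\Delta_{\rm stat}/(4\kappa\sqrt H)$ satisfies $\|\hat\theta-\theta^\star\|\le\Delta_{\rm stat}+\varepsilon$.*

*On the conditions (6).* There is no condition on $n$ or $d$, and all iterations use the same samples. As in [1], the condition on $\rho$ can be enforced on any connected network by replacing $W$ with $W^k$, where $k=O(\log(2m\kappa)/(1-\rho))$.

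*On the constrained form.* Let $\tilde\theta\in E+\Lambda$ be within $\varepsilon$ of $\theta^\star$. If $\mathcal R(\tilde\theta)$ is known, part (a) also holds for the original DGD$^2$, with projection onto $\{\mathcal R\le\mathcal R(\tilde\theta)\}$. See Appendix C.

### 4.1 Statistical guarantees

**Corollary 1.** *Let $K$ be closed and convex, with minimax risk $r^2$ in (1). Suppose that $r^2\le c\sigma^2/\kappa^4$, that $N\ge C\kappa^4u$ with $u\ge1$, and that $\rho$ satisfies (6). Run Algorithm 1 with the skeleton of Theorem 1 and the tuning of Theorem 2. For each $\theta^\star\in K$, with probability at least $1-Ce^{-u}$,*

$$\max_i\|\theta_i^t-\theta^\star\|^2\le C\kappa^2u\,r^2\qquad\text{for all }t\ge2\kappa\log(q/r).$$

The first hypothesis asks that the centralized minimax risk be small compared with the noise variance. It plays the role of the sample-size condition of [1]. For fixed $\sigma$ and $\kappa$, it eventually holds whenever centralized estimation is consistent.

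Skeletons also characterize the minimax risk.

**Corollary 2.** *In model (3), every closed convex $K$ satisfies, up to universal constants,*

$$r^2(K)\asymp\inf\{\varepsilon^2+\tau^2h:\ K\text{ has an }(\varepsilon,h)\text{-skeleton}\}.$$

*In particular, $r^2(K_1+K_2)\le C\big(r^2(K_1)+r^2(K_2)\big)$ for all closed convex $K_1,K_2$.*

Every convex proximal map is nonexpansive. The next result therefore shows that Theorem 1 needs convexity of $K$.

**Proposition 1.** *Let $\tau=1$ and*

$$K=\big\{t\,(2s_1,4s_2,\dots,2^ds_d):\ t\in[0,1],\ s\in\{\pm1\}^d\big\}.$$

*The minimax risk of $K$ in (3) is at most $C$. Every nonexpansive estimator has worst-case risk at least $d/8$.*

### 4.2 Sketch of proof of Theorem 1

Fano's inequality bounds how fast the packing numbers of $K$ change near scale $r$. Since $K+K=2K$, this is a small-doubling property in the sense of additive combinatorics. Metric versions of Ruzsa's triangle inequality and covering lemma [18] show that $T=K-K$ is covered by $e^h$ translates of $\frac14T+Cr\mathbb B$, with $h=O(r^2/\tau^2)$. This property passes to every projection of $T$.

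Now take a skeleton of $T$ with least complexity $c_*$, and modify it in three steps.

1. At the price of $O(c_*)$ extra dimensions, we reduce the entropy of the finite part to $c_*/4$. This step uses Maurey's sampling argument as in Milman and Szarek [19], the product inequality of [20], and the isolation of the linear Hermite term familiar from $K$-convexity [21].
2. A regular ellipsoid shows that few of the retained directions are long. We discard the others at a small cost in entropy.
3. These two steps coarsen the resolution by a constant factor. We restore it at cost $O(h)$.

The result is $c_*\le c_*/2+Ch$, which gives part (a). Part (b) then follows from Lemma 1.

## 5 Concluding Remarks

For convex models, restricting to convex regularizers costs only a constant factor in minimax risk. For well-conditioned designs, decentralization costs only a further constant.

Three limitations remain. The regularizer depends on the noise level, the powers of $\kappa$ have not been optimized, and the proximal step may be expensive. It is open which convex models have an optimal regularizer with a polynomial-time proximal map.

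# Appendix

Section A proves the structure theorem. Section B treats the regularizer, Section C the algorithm, and Section D the star-shaped example.

## A Proof of Theorem 1(a)

A *body* is a compact convex set symmetric about the origin, possibly with empty interior. For a body $T$, define

$$h_T(\delta)=\log\mathcal P(T,\delta/2)-\log\mathcal P(T,8\delta).$$

The geometric content of the theorem is the following.

**Proposition 2.** *For every body $T$ and every $\delta>0$, there is a subspace $E$ with*

$$\dim E+\log\mathcal C(P_E^\perp T,2\delta)\le C\,h_T(\delta).$$

### A.1 Self-covering

**Lemma 2.** *Let $T$ be a body, $h=h_T(\delta)$, and $Z=PT$ for an orthogonal projection $P$. Balls are taken in the range of $P$.*

*(a) For each integer $i\ge1$, at most $e^{ih}$ translates of $4^{-i}Z+2\delta\mathbb B$ cover $Z$.*

*(b) $\mathcal C(Z,a)\le e^h\,\mathcal C(Z,2a)$ for $a\ge2\delta$.*

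*(c) $\log\mathcal C(Z\cap R\mathbb B,a)\le h\lceil\log_2(12R/a)\rceil$ for $R\ge a\ge8\delta$.*

*Proof.* Choose a maximal set $U\subseteq T$ such that no difference of two distinct elements lies in $\frac14T+\delta\mathbb B$. By maximality,

$$T\subseteq U+\tfrac14T+\delta\mathbb B. \tag{7}$$

Let $Y$ be a largest $8\delta$-separated subset of $T$. The points $v+y/8$, with $(v,y)\in U\times Y$, lie in $\frac98T$. If two of them are within $\delta$, then $v-v'\in\frac14T+\delta\mathbb B$, so $v=v'$, and then $y=y'$. Hence

$$|U|\,\mathcal P(T,8\delta)\le\mathcal P(\tfrac98T,\delta)\le\mathcal P(T,\delta/2),$$

and $|U|\le e^h$.

Applying $P$ to (7) gives $Z\subseteq PU+\frac14Z+\delta\mathbb B$. Iterating this inclusion proves (a). Covering $\frac14Z$ by $\mathcal C(Z,2a)$ balls of radius $a/2$ proves (b).

For (c), add a $3R$-separated subset of $Z$ to an $a$-separated subset of $Z\cap R\mathbb B$. The sums form an $a$-separated subset of $2Z$, so

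$$\mathcal P(Z\cap R\mathbb B,a)\,\mathcal P(Z,3R)\le\mathcal C(Z,a/4).$$

By (b), applied $\lceil\log_2(12R/a)\rceil$ times, the right side is at most $e^{h\lceil\log_2(12R/a)\rceil}\,\mathcal P(Z,3R)$. ∎

### A.2 Exchanging entropy for dimension

**Lemma 3.** *Let $A\ge16$ be an integer, and let $Z\subseteq\mathbb B$ be a body with $\log\mathcal C(Z,1/A)\le g$. There is a subspace $F$ with*

$$\dim F\le Cg,\qquad\log\mathcal C(P_F^\perp Z,1/4)\le CA^{-1/2}g.$$

*Proof.* If $g<\log2$, one ball covers $Z$ and we take $F=\{0\}$. Otherwise, choose a symmetric set $S\subseteq Z$ with $Z\subseteq S+(2/A)\mathbb B$ and $\log|S|\le2g$. Put $Q=\operatorname{conv}S$ and $\alpha=A^{-1/2}$. Write $s_Q(v)=\sup_{x\in Q}\langle v,x\rangle$.

*Step 1: the local width of $Q$.* Any $x\in Q\cap\alpha\mathbb B$ is the mean of a distribution on $S$. Let $\bar x\in Z$ be the average of $A$ independent draws from it, and let $\pi(\bar x)$ be a nearest point of $S$, chosen by a fixed rule. Then

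$$x=\mathbb E[\bar x-\pi(\bar x)]+\mathbb E\,\pi(\bar x),\qquad\mathbb E\|\pi(\bar x)\|\le\alpha+A^{-1/2}+2/A\le3\alpha.$$

The residuals $\bar x-\pi(\bar x)$ belong to a set $S'\subseteq(2/A)\mathbb B$ of size at most $|S|^A$ that does not depend on $x$. Thus

$$\langle z,x\rangle\le\max_{v\in S'}\langle z,v\rangle+3\alpha\max_{v\in S\setminus\{0\}}\frac{|\langle z,v\rangle|}{\|v\|}.$$

The bound for Gaussian maxima gives

$$\omega(Q\cap\alpha\mathbb B)\le CA^{-1}\sqrt{Ag}+C\alpha\sqrt g\le C\alpha\sqrt g. \tag{8}$$

*Step 2: a decomposition of $z$.* By convex duality,

$$\sup_{x\in Q\cap\alpha\mathbb B}\langle z,x\rangle=\min_v\ \{s_Q(z-v)+\alpha\|v\|\}.$$

Let $v(z)$ be the minimizer of least norm. It is an odd function of $z$. The left side is $\alpha$-Lipschitz in $z$, so its variance is at most $\alpha^2$. By (8),

$$\mathbb E\,s_Q(z-v(z))\le C\alpha\sqrt g,\qquad\mathbb E\|v(z)\|^2\le Cg.$$

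Let $M=\mathbb E[v(z)z^\top]$. Then $Mz$ is the linear term in the Hermite expansion of $v$, so $\|M\|_F^2\le Cg$.

For $0<\eta<1$, let $U_\eta f(z)=\mathbb E_{z'}f(\eta z+\sqrt{1-\eta^2}\,z')$. This operator multiplies the Hermite term of degree $k$ by $\eta^k$. Since $v$ has mean zero,

$$U_\eta v(z)=\eta Mz+e(z),\qquad\mathbb E\|e(z)\|^2\le C\eta^4g.$$

Consequently $\eta(I-M)z=U_\eta(\mathrm{id}-v)(z)+e(z)$. By Jensen's inequality and $s_Q\le\|\cdot\|$, the choice $\eta=\sqrt\alpha$ gives

$$\mathbb E\,s_Q((I-M)z)\le C(\alpha/\eta+\eta)\sqrt g\le CA^{-1/4}\sqrt g. \tag{9}$$

*Step 3: the subspace.* Let $G$ be spanned by the right singular vectors of $M$ with singular value at most $1/2$. Its codimension is at most $4\|M\|_F^2\le Cg$, and $\|(I-M)x\|\ge\|x\|/2$ on $G$.

Put $F=((I-M)G)^\perp$. Then $\dim F\le Cg$, and

$$(I-M)(I-M)^\top\succeq(I-M)P_G(I-M)^\top\succeq\tfrac14P_F^\perp.$$

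The mean of a convex function of a centered Gaussian vector increases with its covariance. Hence (9) gives $\omega(P_F^\perp Q)\le CA^{-1/4}\sqrt g$. By (F1),

$$\log\mathcal C(P_F^\perp Q,1/8)\le CA^{-1/2}g.$$

The lemma follows because $Z\subseteq Q+\frac18\mathbb B$. ∎

**Lemma 4.** *There is a universal constant $C_1\ge1$ with the following property. If $Z$ is a body and $g=\log\mathcal C(Z,2\delta)$, then some subspace $F$ satisfies*

$$\dim F\le C_1g,\qquad\log\mathcal C(P_F^\perp Z,C_1\delta)\le g/4.$$

*Proof.* For $j\ge0$, let $\delta_j=2^{j+3}\delta$, $h_j=h_Z(\delta_j)$ and $R_j=8A\delta_j$, where $A\ge16$ is an integer chosen below. The sum of the $h_j$ telescopes:

$$\sum_{j\ge0}h_j\le4\log\mathcal P(Z,4\delta)\le4g. \tag{10}$$

Start at an index $j\ge0$ with $Z\subseteq R_j\mathbb B$, set $P_j=I$, and proceed downward. Given the projection $P_j$, Lemma 2(c) at scale $\delta_j$ yields

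$$\log\mathcal C(P_jZ\cap R_j\mathbb B,\ R_j/A)\le g_j:=h_j\lceil\log_2(12A)\rceil.$$

Apply Lemma 3 in the range of $P_j$, after scaling by $R_j$. It removes at most $Cg_j$ further dimensions and gives a projection $P_{j-1}$ with

$$\log\mathcal C\big(P_{j-1}(P_jZ\cap R_j\mathbb B),\ R_j/4\big)\le CA^{-1/2}g_j.$$

The intersection of $P_jZ$ with any ball of radius $R_j$ lies in a translate of $2(P_jZ\cap R_j\mathbb B)$. Therefore

$$\log\mathcal C(P_{j-1}Z,R_j/2)\le\log\mathcal C(P_jZ,R_j)+CA^{-1/2}g_j.$$

After the step $j=0$, (10) shows that at most $Cg\log A$ dimensions have been removed, and that

$$\log\mathcal C(P_{-1}Z,32A\delta)\le CA^{-1/2}(\log A)\,g.$$

Choose $A$ to be a universal constant for which the right side is at most $g/4$. ∎

### A.3 Proof of Proposition 2

Let $h=h_T(\delta)$ and

$$c_*=\min_E\big\{\dim E+\log\mathcal C(P_E^\perp T,2\delta)\big\}.$$

The minimum is attained, since the expression takes finitely many values below any bound. Take a minimizer $E$ and apply Lemma 4 to $P_E^\perp T$ inside $E^\perp$. Adding the two subspaces gives $F$ with

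$$\dim F\le C_1c_*,\qquad\log\mathcal C(P_F^\perp T,C_1\delta)\le c_*/4. \tag{11}$$

Apply (F3) to $P_FT$ in its linear span, obtaining an ellipsoid $\mathcal E$. Put $b=c_*/16$. By (11), for a large enough universal constant $t\ge1$, both covering numbers in (F3) are at most $e^b$.

Let $E'$ be spanned by the principal semiaxes of $\mathcal E$ longer than $8t\delta$. Set $T'=P_{E'}T$ and $\mathcal E'=P_{E'}\mathcal E$, and let $i=\lceil\log_2(2t)\rceil$. Inside $E'$ we have three coverings:

- At most $e^b$ translates of $tT'$ cover $\mathcal E'$.
- At most $e^{ih}$ translates of $4^{-i}T'+2\delta\mathbb B$ cover $T'$, by Lemma 2(a).
- At most $e^b$ translates of $t\mathcal E'$ cover $T'$.

Composing them covers $\mathcal E'$ by at most $e^{2b+ih}$ translates of

$$t^24^{-i}\mathcal E'+2t\delta\mathbb B\subseteq\tfrac14\mathcal E'+\tfrac14\mathcal E'=\tfrac12\mathcal E'.$$

Comparing volumes gives $2^{\dim E'}\le e^{2b+ih}$, so

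$$\dim E'\le3b+Ch. \tag{12}$$

Next,

$$P_{E'}^\perp T\subseteq(P_F-P_{E'})T+P_F^\perp T.$$

The first summand is covered by at most $e^b$ balls of radius $8t^2\delta$, because the remaining semiaxes of $t\mathcal E$ are no longer than that. With (11),

$$\log\mathcal C\big(P_{E'}^\perp T,(8t^2+C_1)\delta\big)\le b+c_*/4.$$

A bounded number of applications of Lemma 2(b) reduces the radius to $2\delta$:

$$\log\mathcal C(P_{E'}^\perp T,2\delta)\le b+c_*/4+Ch. \tag{13}$$

By minimality, (12) and (13) give

$$c_*\le4b+c_*/4+Ch=c_*/2+Ch.$$

Thus $c_*\le2Ch$. ∎

### A.4 From the minimax risk to a skeleton

In both (1) and (3), the Kullback–Leibler divergence between the data distributions at $\theta,\theta'\in\mathbb R^d$ is at most $\|\theta-\theta'\|^2/(2\tau^2)$.

The points of any finite $4r$-separated subset of $K$ can be identified with error probability at most $1/4$. To see this, round a nearly minimax estimator to the nearest point and apply Markov's inequality. This is the only property of $r$ that we use, and it passes to subsets of $K$.

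*Case $r<\tau/5$.* If $\operatorname{diam}K\ge5r$, convexity gives two points of $K$ at distance exactly $5r$. Their data distributions have total variation distance at least $1/2$, because they can be tested with error at most $1/4$. Pinsker's inequality bounds this distance by $5r/(2\tau)<1/2$, a contradiction. Hence one point of $K$, with $E=\{0\}$, is a $(5r,0)$-skeleton.

*Case $r\ge\tau/5$, with $K$ compact.* Put $H_0=r^2/\tau^2\ge1/25$ and $M_0=\mathcal P(K,4r)$. If $k$ points of $K$ are $4r$-separated and lie in a ball of radius $ar$, Fano's inequality gives

$$\tfrac34\log k\le\tfrac12a^2H_0+\log2.$$

Covering $K$ by balls of radius $ar$ yields

$$\log M_0\le\log\mathcal P(K,ar)+Ca^2H_0\qquad(a\ge1). \tag{14}$$

Let $T=K-K$, which is a body. We claim that

$$\mathcal P(T,32r)\,\mathcal P(K,16r)\le M_0^2. \tag{15}$$

Cover $2K$ by at most $M_0$ balls of radius $8r$. Take a $32r$-separated subset of $T$, and fix a representation $v=a_v-b_v$ of each of its points, with $a_v,b_v\in K$. Let $y$ range over a $16r$-separated subset of $K$.

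Map $(v,y)$ to a pair of covering balls containing $a_v+y$ and $b_v+y$. If two pairs have the same image, then $\|v-v'\|\le32r$, so $v=v'$. It follows that $\|y-y'\|\le16r$, so $y=y'$. The map is injective, which proves (15).

Since $T$ contains a translate of $K$, (14) and (15) give

$$h_T(64r)\le2\log M_0-\log\mathcal P(K,16r)-\log\mathcal P(K,512r)\le CH_0.$$

Proposition 2 gives a $(128r,CH_0)$-skeleton of $T$. Translating it gives one of $K$.

*Case $r\ge\tau/5$, with $K$ unbounded.* Fix $\theta_0\in K$. The sets $K_k=K\cap(\theta_0+k\mathbb B)$ have skeletons $(E_k,\Lambda_k)$ with the same parameters $(128r,CH_0)$. Discard the points of $\Lambda_k$ whose covering balls miss $P_{E_k}^\perp K_k$. This projected set is connected, so every remaining point is within $256r|\Lambda_k|$ of $P_{E_k}^\perp\theta_0$.

Along a subsequence, the dimensions and cardinalities are constant, and the projections and points converge. The limit is a skeleton of $K$ with the same parameters. ∎

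## B Proofs of Lemma 1, Theorem 1(b) and Corollary 2

*Proof of Lemma 1.* Let $z$ be standard Gaussian in $E^\perp$, and consider

$$f(b)=\mathbb E\max_{a\in\Lambda}\big(\langle z,a\rangle-b_a\big)+\frac1{|\Lambda|}\sum_ab_a.$$

This convex function is unchanged when a constant is added to all weights. On $\{\sum_ab_a=0\}$ it is at least $-\min_ab_a$, so it attains its minimum. Ties in the maximum have probability zero. Hence $f$ is differentiable, with

$$\partial f/\partial b_a=1/|\Lambda|-\mathbb P(z\in V_a).$$

A minimizer therefore gives the required weights.

Suppose $P_E^\perp\tilde\theta=a\in\Lambda$, and take $v\in V_a$. Averaging the inequalities that define $V_a$ gives

$$\mathcal R(\theta)\ge b_a+\langle v,\theta-\tilde\theta\rangle\qquad\text{for all }\theta.$$

Also $\mathcal R(\tilde\theta)\le b_a$. Thus $\mathcal R(\tilde\theta)=b_a$ and $V_a\subseteq\partial\mathcal R(\tilde\theta)$. For $z$ standard Gaussian in $\mathbb R^d$, (F2) now gives

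$$\mathbb E\operatorname{dist}^2(z,V_a)\le\dim E+2\log|\Lambda|\le2h.\qquad∎$$

*Proof of Theorem 1(b).* We use the subdifferential bound of [12]. Take any $(\varepsilon,h)$-skeleton and a point $\tilde\theta\in E+\Lambda$ within $\varepsilon$ of $\theta^\star$. For every $v\in\partial\mathcal R(\tilde\theta)$, we have $\operatorname{prox}_{\tau\mathcal R}(\tilde\theta+\tau v)=\tilde\theta$. Nonexpansiveness gives

$$\|\operatorname{prox}_{\tau\mathcal R}(\theta^\star+\tau z)-\theta^\star\|\le2\varepsilon+\tau\operatorname{dist}(z,\partial\mathcal R(\tilde\theta)).$$

By (5),

$$\sup_{\theta^\star\in K}\mathbb E\|\operatorname{prox}_{\tau\mathcal R}(\theta^\star+\tau z)-\theta^\star\|^2\le8\varepsilon^2+4\tau^2h. \tag{16}$$

Apply this to the skeleton of part (a). ∎

*Proof of Corollary 2.* The two inequalities are Theorem 1(a) and (16). Given skeletons of $K_1$ and $K_2$, set $E=E_1+E_2$ and $\Lambda=P_E^\perp(\Lambda_1+\Lambda_2)$. This is an $(\varepsilon_1+\varepsilon_2,h_1+h_2)$-skeleton of $K_1+K_2$, and (16) applies to it. ∎

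## C Proofs of Theorem 2 and Corollary 1

As in [1], we compare each step with a gradient step on the population loss. Inequality (5) takes the place of decomposability.

### C.1 A norm containing the error directions

Fix $\tilde\theta\in E+\Lambda$ with $\|\tilde\theta-\theta^\star\|\le\varepsilon$. For $\tilde\theta+\Delta$ in the domain of $\mathcal R$, define

$$D(\Delta)=\frac{\mathcal R(\tilde\theta+\Delta)-\mathcal R(\tilde\theta)}{\sqrt H},\qquad\nu(\Delta)=\max\{\|\Delta\|,D(\Delta)\}.$$

The subgradient inequality gives, for every $z$,

$$\langle z,\Delta\rangle\le\sqrt H\,D(\Delta)+\operatorname{dist}(z,\partial\mathcal R(\tilde\theta))\,\|\Delta\|. \tag{17}$$

Taking expectations and using (5), we obtain

$$D(\Delta)\ge-\tfrac32\|\Delta\|. \tag{18}$$

Let $\mathcal A\subseteq\mathbb B$ be the closed convex hull of the vectors $\pm\Delta/\nu(\Delta)$, for $\Delta\ne0$, together with $\pm(\theta^\star-\tilde\theta)/\varepsilon$. By (5) and (17),

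$$\omega(\mathcal A)\le2(\sqrt H+\sqrt{2h})+1\le6\sqrt H.$$

Write $\|\cdot\|_{\mathcal A}$ for the gauge of $\mathcal A$, and $\|v\|_*=\sup_{a\in\mathcal A}\langle v,a\rangle$. Then $\|\Delta\|\le\|\Delta\|_{\mathcal A}\le\nu(\Delta)$.

### C.2 Deviation bounds

Let $\hat\Sigma_j=\nabla^2\mathcal L_j$ and $g_j=-\nabla\mathcal L_j(\tilde\theta)$. Let $\hat\Sigma$ and $g$ be their averages over agents.

Apply (F4) to $\Sigma^{1/2}\mathcal A$, whose width is at most $\omega(\mathcal A)$. Since $N\ge CH$, polarization gives

$$\|(\hat\Sigma-\Sigma)\Delta\|_*\le\eta_0\|\Delta\|_{\mathcal A},\qquad\eta_0=C\sqrt{H/N}\le1. \tag{19}$$

Because $0\preceq\hat\Sigma_j\preceq m\hat\Sigma$, the Cauchy–Schwarz inequality yields

$$\|\hat\Sigma_j\Delta\|_*\le2m\|\Delta\|_{\mathcal A}. \tag{20}$$

Now

$$g_j=\hat\Sigma_j(\theta^\star-\tilde\theta)+\frac1n\sum_{l\in S_j}\xi_lx_l,\qquad\|\theta^\star-\tilde\theta\|_{\mathcal A}\le\varepsilon.$$

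Except with probability $e^{-N/2}$, we have $\|\xi\|\le2\sigma\sqrt N$. Condition on $\xi$. Apply the second bound of (F4) to the full noise sum, and to each local sum with $u+\log m$ in place of $u$. This gives

$$\|g\|_*\le b_0,\qquad\max_j\|g_j\|_*\le m^{3/2}b_0,\qquad b_0=C(\varepsilon+\tau\sqrt H). \tag{21}$$

Bounds (19)–(21) hold together with probability at least $1-Ce^{-u}$. We work on this event. The constants in (6) and $C_0$ can be chosen so that

$$\eta:=\eta_0+6m^{3/2}\rho\le\frac1{64\kappa^2},\qquad m^2\rho\le1,\qquad\Delta_{\rm stat}\ge32\kappa b_0. \tag{22}$$

### C.3 Proof of Theorem 2(a)

Put $\Delta_i^t=\theta_i^t-\tilde\theta$. We prove by induction that

$$\|\Delta_i^t\|\le q_t,\qquad\nu(\Delta_i^t)\le4\kappa q_t\qquad\text{for all }i. \tag{23}$$

This holds at $t=0$, because $\theta^0$ minimizes $\mathcal R$ and $\|\theta^0-\tilde\theta\|\le q$.

Assume (23) at time $t$. Let $\bar\Delta$ be the average of the $\Delta_i^t$, and let $v_i=\sum_jw_{ij}s_j^t$. Then

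$$v_i-\tilde\theta=(I-\Sigma)\bar\Delta+e_i,$$

where

$$\begin{aligned}e_i={}&(\Sigma-\hat\Sigma)\bar\Delta+g+\sum_j\Big(w_{ij}-\frac1m\Big)\big[(I-\hat\Sigma_j)\bar\Delta+g_j\big]\\&+\sum_jw_{ij}(I-\hat\Sigma_j)\sum_l\Big(w_{jl}-\frac1m\Big)\Delta_l^t.\end{aligned}$$

Each row of $W$ satisfies $\sum_j|w_{ij}-1/m|\le\sqrt m\,\rho$. Set $\beta=\lambda_t\sqrt H=q_t/(4\kappa)$. By (19)–(23),

$$\|e_i\|_*\le4\kappa\eta q_t+2b_0\le\beta/2.$$

Write $\Delta=\Delta_i^{t+1}$ and $D_+=\max\{D(\Delta),0\}$. The optimality condition for the proximal step gives

$$\|\Delta\|^2+\beta D(\Delta)\le\langle v_i-\tilde\theta,\Delta\rangle\le\Big(1-\frac1\kappa\Big)q_t\|\Delta\|+\frac\beta2\big(\|\Delta\|+D_+\big).$$

By (18), $D(\Delta)\ge D_+-\frac32\|\Delta\|$. Therefore

$$\|\Delta\|^2+\frac\beta2D_+\le\Big[\Big(1-\frac1\kappa\Big)q_t+2\beta\Big]\|\Delta\|=\Big(1-\frac1{2\kappa}\Big)q_t\|\Delta\|.$$

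It follows that $\|\Delta\|\le q_{t+1}$ and

$$D_+\le\frac{q_t^2}{2\beta}=2\kappa q_t\le4\kappa q_{t+1}.$$

This proves (23), and the triangle inequality gives part (a). ∎

For the constrained variant, every iterate has $D\le0$, so $\nu=\|\cdot\|$. The projection inequality $\|\Delta\|^2\le\langle v_i-\tilde\theta,\Delta\rangle$ then gives $\|\Delta\|\le(1-1/\kappa)q_t+\beta/2\le q_{t+1}$.

### C.4 Proofs of Theorem 2(b) and Corollary 1

Let $\Delta=\hat\theta-\tilde\theta$ and $\beta=\Delta_{\rm stat}/(4\kappa)\ge2b_0$. The optimality condition for (2) gives

$$\langle\Delta,\hat\Sigma\Delta\rangle+\beta D(\Delta)\le\langle g,\Delta\rangle\le\frac\beta2\big(\|\Delta\|+D_+\big).$$

Since $\hat\Sigma\succeq0$, this forces $D(\Delta)\le\|\Delta\|$. Hence $\|\Delta\|_{\mathcal A}=\|\Delta\|$. By (18), (19) and (22),

$$\frac1{2\kappa}\|\Delta\|^2\le2\beta\|\Delta\|.$$

Thus $\|\Delta\|\le\Delta_{\rm stat}$, which proves part (b). ∎

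For Corollary 1, take $\varepsilon=128r$ and $h=Cr^2/\tau^2=CNr^2/\sigma^2$. The hypotheses imply (6).

If $h<\log2$, then $E=\{0\}$ and $\Lambda$ is a single point, so every iterate is within $\varepsilon$ of $\theta^\star$. Otherwise $\tau^2\le Cr^2$, and $\Delta_{\rm stat}^2\le C\kappa^2ur^2$. Finally, $(1-1/(2\kappa))^tq\le r$ for $t\ge2\kappa\log(q/r)$. The claim follows from Theorem 2(a). ∎

## D Proof of Proposition 1

*Upper bound.* Let $\hat t=2^{-d}|y_d|$ and $\hat\theta_j=2^j\hat t\operatorname{sign}(y_j)$. Then $|\hat t-t|\le2^{-d}|z_d|$. The $j$th sign is wrong with probability at most $\exp(-(2^jt)^2/2)$. Hence

$$\mathbb E\|\hat\theta-\theta^\star\|^2\le2\sum_{j\le d}4^{j-d}+8\sum_{j\le d}(2^jt)^2e^{-(2^jt)^2/2}\le C,$$

uniformly in $t$ and $d$.

*Lower bound.* Let $f$ be nonexpansive. Take $t=1$ and independent uniform signs $s_j$. Fix $j$, and obtain $(\theta',y')$ from $(\theta^\star,y)$ by negating the $j$th coordinate of both vectors. The two pairs have the same distribution. Set

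$$e=f_j(y)-\theta_j^\star,\qquad e'=f_j(y')-\theta_j'.$$

The event $s_jz_j\in[-2,-1]$ has probability greater than $1/8$. On this event,

$$|2\theta_j^\star+e-e'|\le\|y-y'\|=2|y_j|\le2(2^j-1).$$

Thus $|e|+|e'|\ge2$, and so $e^2+e'^2\ge2$. Since $e$ and $e'$ have the same distribution, $\mathbb Ee^2\ge1/8$. Summing over $j$ shows that the average risk, and hence the worst-case risk, is at least $d/8$. ∎
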